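# Sliding-Window Thompson Sampling Can Fail for Every Window Size at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Non-stationary multi-armed bandits* (NS-MABs) are sequential decision problems whose expected rewards change over time. Fiandri, Metelli, and Trovò bound the regret of sliding-window Thompson sampling (`Beta-SWTS`) on an arbitrary NS-MAB by charging in full every *unlearnable* round, i.e., every round in whose window the ranges of the arms' expected rewards are not separated. This looks wasteful when one arm is better by a constant in every round. We show that the charge cannot be avoided, whatever the window. For every horizon $T$, we construct a *single* two-armed Bernoulli instance, with a fixed optimal arm and a gap bounded below by an absolute constant, on which `Beta-SWTS` has regret $\Omega(T)$ for *all* window sizes simultaneously. Logarithmic regret is achievable on such instances. We also show that the separation condition defining learnable rounds tolerates no overlap and cannot be replaced by a condition on averages.

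## I. Introduction

In a *multi-armed bandit*, a learner repeatedly selects an arm and observes only the reward of that arm. When the expected rewards change over time, a standard remedy is a *sliding window*, which keeps only the last $\tau$ observations [1]. Combining it with Thompson sampling (TS) gives the algorithm `Beta-SWTS` [2].

Fiandri, Metelli, and Trovò [3] analyze this algorithm with no regularity assumption. A round is *learnable* if, within its window, the smallest expected reward of the optimal arm exceeds the largest expected reward of every other arm. Let $\mathcal F_\tau$ be the set of the remaining rounds, and let $\Delta_\tau$ be the smallest margin in a learnable round. They bound the suboptimal pulls of arm $i$ by

$$\mathbb E[N_{i,T}]\le O\Big(|\mathcal F_\tau|+\frac{T\ln\tau}{\Delta_\tau^2\,\tau}\Big).\tag{1}$$

The definition compares expected rewards of *different* rounds. If all arms rise and fall together, every round may be unlearnable although the ranking never changes. One may hope that this is an artifact of the analysis. One may hope at least that *some* window works on each such instance, since a long window averages out fast fluctuations and a short one follows slow fluctuations.

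**Original Contributions.** We show that both hopes are false. The paper is organized as follows.

- Sections II–IV present the related works, the setting, and the algorithm.
- Section V states the main result: one instance with a fixed optimal arm and a constant gap gives linear regret for every window size.
- Section VI rules out two natural relaxations of the learnable set.
- Section VII describes the construction.

All proofs are in Appendices A and B. They do not use (1).

## II. Related Works

### A. Thompson Sampling

TS without forgetting is known to be fragile. Xu, Kumar, and Abernethy [4] show that oblivious corruptions can lock algorithms based on counts and empirical means, including TS, onto a bad arm. Qin and Russo [5] study the failure of adaptive experiments under exogenous variation. Our treatment of the longest windows (Lemma A.7) is a gap-preserving version of the lock-in idea of [4]. By itself, that idea does not defeat a short window, because the misleading samples expire.

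### B. Non-Stationary Bandits

Garivier and Moulines [1] prove an $\Omega(\sqrt T)$ lower bound for all policies when the optimal arm may change. The closest algorithm-specific result we know is by Mendelson and Tadmor [6]. For every window, they show that `SW-UCB` has worst-case regret $\Omega(\min\{T,(K\ln T)^{1/3}T^{2/3}\})$ with $K$ arms and at most one breakpoint. Their hard instance is chosen after the window, and it uses either a small gap or a change of optimal arm.

Common shifts of the rewards defeat deterministic sampling rules when the adversary can respond to the rule [7]. They do not make regret minimization hard in itself. If one arm is better by a constant in every round, `Tsallis-INF` has regret $O(\ln T)$ [8]. The experiments in [8] also show TS without a window performing poorly under such shifts.

Finally, every bounded sequence has a scale at which consecutive window averages typically almost agree [9], [10]. This suggests that a window chosen in hindsight should escape the effect of shifts. We know of no earlier instance that makes a sliding-window bandit algorithm suffer linear regret at all window sizes despite a fixed optimal arm and a constant gap.

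## III. Problem Definition

There are two arms and $T$ rounds. An *instance* is a deterministic array $\mu_{i,t}\in[0,1]$. In round $t$, the learner plays $I_t\in\{1,2\}$ and observes an independent Bernoulli reward with mean $\mu_{I_t,t}$.

**Definition III.1 (Ordered instance).** An instance is *$\Delta$-ordered* if $\mu_{1,t}\ge\mu_{2,t}+\Delta$ for every $t$.

Let $N_{2,T}$ be the total number of pulls of arm 2. On a $\Delta$-ordered instance, the dynamic regret satisfies

$$R_T=\mathbb E\sum_{t=1}^T(\mu_{1,t}-\mu_{I_t,t})\ge\Delta\,\mathbb E[N_{2,T}].$$

## IV. Algorithm

The window of round $t$ is $W_t=\{\max(1,t-\tau),\dots,t-1\}$. Let $N_{i,t,\tau}$ and $S_{i,t,\tau}$ count the pulls and the successes of arm $i$ in $W_t$. `Beta-SWTS` draws independent samples

$$\theta_{i,t}\sim \mathrm{Beta}(S_{i,t,\tau}+1,\;N_{i,t,\tau}-S_{i,t,\tau}+1)$$

and plays the arm with the larger one. For $\tau\ge T$, this is classical TS.

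## V. Lower Bound for All Window Sizes

**Theorem V.1 (No window size works).** *There are absolute constants $\Delta,c>0$ with the following property. For every $T$, there is a $\Delta$-ordered instance on which `Beta-SWTS` satisfies*

$$\min_{\tau\in\mathbb N}\ \mathbb E[N_{2,T}]\ \ge\ cT .$$

The order $T$ is the largest possible. The instance does not depend on $\tau$, so the bound holds even for a window tuned with full knowledge of the instance.

The theorem limits any improvement of (1). Suppose that $\mathcal F_\tau$ is replaced by a smaller set and $\Delta_\tau$ by the round-by-round gap. On our instance, the new set must still contain $\Omega(T)$ rounds for every $\tau$ above a constant. Since `Tsallis-INF` has logarithmic regret on the same instance, these rounds reflect a limitation of the algorithm rather than of the learning problem.

## VI. Lower Bounds for Relaxed Learnable Sets

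We now fix $\tau$ and ask whether the separation condition can be weakened slightly. If $\mu_{1,t}\ge\frac12+\varepsilon$ and $\mu_{2,t}\le\frac12-\varepsilon$ for all $t$, then (1) gives $O(T\ln\tau/(\varepsilon^2\tau))$. Reversing the sign of $\varepsilon$ destroys this guarantee.

**Theorem VI.1 (No overlap is tolerated).** *For every $\varepsilon\in(0,\frac14]$, there is $c_\varepsilon>0$ with the following property. For all $\tau$ and $T\ge4\tau$, some $(\frac12-\varepsilon)$-ordered instance has $\mu_{1,t}\ge\frac12-\varepsilon$ and $\mu_{2,t}\le\frac12+\varepsilon$ for all $t$, and $\mathbb E[N_{2,T}]\ge c_\varepsilon T$.*

One might instead compare averages, since the algorithm only sees sums. This fails even for averages over a vanishing fraction of the window.

**Theorem VI.2 (Averages do not suffice).** *There are absolute constants $\Delta,\kappa,c>0$ with the following property. For all sufficiently large $\tau$ and all $T\ge6\tau$, some $\Delta$-ordered instance has $\mathbb E[N_{2,T}]\ge cT$, although over every interval of at least $\tau^{1-\kappa}$ rounds the average of $\mu_{1,t}$ is at least $0.39$ and that of $\mu_{2,t}$ is at most $0.01$.*

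## VII. The Hard Environment

The instance is assembled from *blocks*. A block has a scale $H$ and a large parameter $\rho$, and it targets the windows $\tau\in[H/\rho,H]$. We require $H\ge\rho^{1/\kappa}$, where the absolute constant $\kappa\le1/100$ is fixed in Lemma A.5. The block also has an integer *unit* $\ell\in[H/\rho^2,\,2H/\rho^2]$. Put

$$\delta=10^{-3},\qquad R=\lceil\ln\rho\rceil,\qquad \Gamma=\lceil(R+100)H\rceil,$$

and let $J$ be the least even integer with $1000\ell J\ge H$.

**Definition VII.1 (Slots and shapes).** A *slot* consists of $1000\ell$ consecutive rounds. Their *phases* run through $[-500,500)$ in steps of $1/\ell$. The rounds with phases in $[-3,7)$ form the *zone* of the slot. A slot may carry one of the following *shapes*, which are functions of the phase and vanish where unspecified:

- $X_a$, for $a\in\{12,24\}$, equals $-1$ on $[-a,0)$, $1$ on $[0,2)$, $-1$ on $[2,7)$, and $1$ on $[7,a+10)$.
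- $Y_b$, for $b\in\{24,36\}$, equals $2$ on $[-b/2,0)$, $1$ on $[0,1)$, $-1$ on $[1,6)$, and $-2$ on $[6,b/2+4)$.

We write $f_t$ for the value of the shape in round $t$, with $f_t=0$ if there is none.

Every shape sums to zero. The partial sums of $X_a$ lie in $[-(a+3)\ell,0]$, and those of $Y_b$ lie in $[0,(b+1)\ell]$.

**Definition VII.2 (Block).** A block has $\Gamma$ rounds and begins with slots numbered $-5J,\dots,RJ$. The *switch* is the round of phase $1$ in slot $0$.

1. *Before the switch*, even slots carry $X_{24}$, odd slots carry $Y_{24}$, and $\mu_{1,t}=0.4+0.15f_t$. Each even slot $k\ge-2J$ has a *jitter* $\xi_k\in\{0,\dots,\lfloor\ell^{0.9}\rfloor\}$. Its *peak* consists of the $2\ell-\xi_k$ rounds starting at phase $0$. Arm 2 has mean $0.4+0.15(1-\delta)$ in these peaks, $0.4+0.15(-1-\delta)$ in the rest of their zones, and $0$ elsewhere.

2. *From the switch on*, slot $0$ continues as $Y_{36}$. A slot $k\ge1$ carries $Y_{24}$ if $2R\mid k$. It carries $X_{24}$ if $k$ is odd and $k\bmod 2R^2<2R$. The other odd slots $k\le J$ carry $X_{12}$. In all these slots, $\mu_{2,t}=0.9+0.04f_t$ and $\mu_{1,t}=\mu_{2,t}+0.04\delta$. The peak of an $X$-slot now consists of all phases in $[0,2)$.

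3. The remaining slots are *free*. They may contain smaller blocks, each of length at most $H/\rho^5$. Their other rounds have means $(\mu_{1,t},\mu_{2,t})=(1,0.9)$.

4. After slot $RJ$, we set $\mu_{1,t}=1$, and $\mu_{2,t}$ is the constant that makes the average of arm 2 over the block exactly $0.9$.

For large $\rho$, the slots occupy at most $(R+6)H$ rounds, so the last constant lies in $[0.9,0.96]$. At least $(R-2)J$ slots are free, and they cover at least $(R-2)H\ge\Gamma/2$ rounds. Every block is $\Delta$-ordered with $\Delta=4\cdot10^{-5}$.

**Definition VII.3 (Tuning and sites).** The block is *tuned* to $\tau\in[H/\rho,H]$ if $\tau=(1000P+w)\ell$, where $w\in[0.1,0.2]$, $P$ is odd, and $2R\le P\bmod 2R^2<R^2$. Slot $k$ is then a *site* if it carries $X_a$ and slot $k-P$ carries $Y_b$ with $a+b=48$. Slot $0$ counts as $X_{24}$ for windows before the switch and as $Y_{36}$ for windows after it.

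For a window lying on one side of the switch, define

$$G_t=-\sum_{s\in W_t}f_s-(46+w)\ell,\qquad\text{so that}\qquad G_{t+1}-G_t=f_{t-\tau}-f_t .$$

In a tuned block, slot $P$ carries $X_{12}$ and is a site. The bounds on partial sums then give $G_t\le-6\ell$ outside sites. In a site, $G_t$ evolves as follows.

| Phases | $G/\ell$ at the start | Increment per round |
|---|---|---|
| before $-3$ | $-46-w$ | $\ge0$ |
| $[-3,0)$ | $-7-3w$ | $3$ |
| $[0,w)$ | $2-3w$ | $1$ |
| $[w,1+w)$ | $2-2w$ | $0$ |
| $[1+w,2)$ | $2-2w$ | $-2$ |
| $[2,6+w)$ | $0$ | $0$ |
| $[6+w,7)$ | $0$ | $-1$ |
| from $7$ on | $w-1$ | $\le0$ |

The estimate of the arm played most often is lowest when $G_t$ is highest, so a site acts as a gate. The other arm is let in at the start of the peak and collects good rewards. It keeps playing until bad rewards have cancelled its lead, and is then shut out. Its samples are renewed in this way, so it is never explored anywhere else.

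Before the switch, this mechanism keeps arm 2 level with arm 1. At the switch, arm 2 takes over, and the same mechanism then confines arm 1. Since the gate opens only where an $X$ meets an expiring $Y$, a fraction $O(1/R)$ of the slots suffices. The free slots can therefore hold blocks aimed at smaller windows. This lets the same rounds cause regret at many scales.

## VIII. Conclusions

We have shown that a fixed optimal arm and a constant gap do not give `Beta-SWTS` sublinear regret, even with the best window in hindsight. The separation condition of [3] cannot be replaced by round-by-round ordering, by a small overlap, or by separation of averages.

Our constants are extremely small and the instance is highly structured, so the results concern worst-case guarantees rather than typical performance. Lemma A.4 only uses that the algorithm follows the larger window mean when both arms have many samples. The entry into that regime is proved only for Beta posteriors. We leave the Gaussian algorithm of [3] and `SW-UCB` open.

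## Appendix A. Additional Lemmas

We shift the origin of time when convenient. We use the following notation.

- $N_t,S_t,F_t$ count the pulls, successes, and failures of arm 2 in $W_t$.
- $u_{i,t}$ is the average of $\mu_{i,s}$ over the pulls of arm $i$ in $W_t$.
- $M_t$ is the average of $\mu_{1,s}$ over all of $W_t$.
- $\pi_x(S,F)=\mathbb P(\mathrm{Beta}(S+1,F+1)>x)$.

We generate $\theta_{2,t}$ from independent uniform variables $\omega_t$, so that $\theta_{2,t}>x$ if and only if $\omega_t<\pi_x(S_t,F_t)$. We generate $\theta_{1,t}$ in the same way from its own uniform variables.

Consider a stretch of at most $\tau^2$ rounds. Its *clean event* states that, whenever $W_t$ lies in the stretch and $n=N_{i,t,\tau}\ge1$,

$$\Big|\frac{S_{i,t,\tau}}{n}-u_{i,t}\Big|\le\frac{\sqrt\tau\ln\tau}{n},\qquad\Big|\theta_{i,t}-\frac{S_{i,t,\tau}}{n}\Big|\le\frac{\ln\tau}{\sqrt n}.\tag{2}$$

Whatever the earlier history, this event has probability $1-o(1)$. The first inequality follows from Azuma's inequality over the rounds of $W_t$. The second follows from Hoeffding's inequality and the identity $\pi_x(S,F)=\mathbb P(\mathrm{Bin}(S+F+1,x)\le S)$. We never condition on the clean event, and only subtract its failure probability.

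While an arm has constant mean $q$, we read its successive rewards from an independent i.i.d. *tape*. For $a<q$, a tape is *$a$-good* if every initial segment has average at least $a$. By the strong law, this has a positive probability depending only on $a$ and $q$.

**Lemma A.1 (Beta tails).** *Let $x,x'\in[0.1,0.95]$.*

*(i) $\pi_x(S,F)$ increases in $S$ and decreases in $F$. Moreover,*

$$\pi_x(S,F+1)\ge(1-x)\pi_x(S,F),\qquad\pi_x(S,F)\ge(1-x)^{F+1}(xF/S)^S,$$

*where the last factor is $1$ if $S=0$, and $|\ln\pi_x(S,F)-\ln\pi_{x'}(S,F)|\le20(S+F+1)|x-x'|$.*

*(ii) Let $x\le\frac12$. If $S\ge F$, then $\pi_x(S,F)\ge\frac12$. If $\pi_x(S,F)\ge p$ with $p\le\frac12$, and $h,k\ge0$ are integers with $S+h<F$, then*

$$\pi_x(S+h+k,F+k)\ge p\,(2p)^{-h/F}.$$

*(iii) If $S\ge a(S+F)$ with $a>x$, then $\pi_x(S,F)\ge(1-x)(1-x/a)$.*

*Proof.* Part (i) follows from the binomial identity and its equivalent form

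$$\pi_x(S,F)=(1-x)^{F+1}\sum_{j=0}^{S}\binom{F+j}{j}x^j .$$

The first claim of (ii) follows by symmetry and monotonicity. The summands above are log-concave in $j$, so their partial sums are log-concave in $S$. Interpolating between $S$ and $F$ gives $\pi_x(S+h,F)\ge p(2p)^{-h/F}$. Next, with $Z\sim\mathrm{Bin}(s+f+1,x)$ and $s\le f$,

$$\pi_x(s+1,f+1)-\pi_x(s,f)=x\,\mathbb P(Z=s)\Big((1-x)\frac{f+1}{s+1}-x\Big)\ge0 .$$

Applying this $k$ times proves (ii). For (iii), require the last binomial trial to fail and apply Markov's inequality to the others. ∎

**Lemma A.2 (Takeover).** *Fix $q>\frac12$, $C_0>0$, and $\varepsilon\in(0,\frac12]$. There is $c>0$ such that the following holds for large $d$ and $x\in[0.1,\frac12]$, conditionally on the history before round $t$. Suppose that in the $d$ rounds starting at $t$, arm 2 has mean $q$ and none of its successes leaves the window.*

*(a) Suppose $N_t\le C_0\ln d$ and $\pi_x(S_t,F_t)\ge\varepsilon/d$. With probability at least $c$, either $\theta_{1,s}>x$ in one of these rounds, or $S_s\ge F_s$ in one of them after $O(\ln d)$ pulls of arm 2.*

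*(b) Suppose $S_t\ge F_t$. With probability at least $c$, either $\theta_{1,s}>\frac12$ in one of these rounds, or arm 2 is played at least $d/2$ times in them.*

*Proof.* Let $\beta=q-\frac12$ and condition on a $\frac{1+\beta}2$-good tape. After $j$ new pulls, successes exceed failures among them by at least $\beta j$.

For (a), the inequality $S\ge F$ is reached within $F_t/\beta+1$ pulls. Until then, Lemma A.1(ii) gives $\pi_x\ge(\varepsilon/d)e^{\beta j/C_0}$. Allow $\lfloor d/(4(j+1)^2)\rfloor$ rounds for pull $j+1$. These allowances sum to less than $d/2$. A round with $\omega_s<\pi_x$ yields a pull unless $\theta_{1,s}>x$. The required probability is therefore at least

$$\prod_{j\ge0}\Big(1-\exp\Big(-\frac{\varepsilon e^{\beta j/C_0}}{8(j+1)^2}\Big)\Big)>0 .$$

For (b), the inequality $S\ge F$ persists, so $\theta_{2,s}>\frac12$ whenever $\omega_s<\frac12$. This happens at least $d/2$ times with probability at least $\frac12$. ∎

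**Lemma A.3 (Reset).** *Fix $K\ge1$. Suppose $\mu_{1,t}\ge0.1$ and $\mu_{2,t}=0$ on $[-3\tau,0)$. Suppose also $M_t\ge x-\tau^{-1/3}$ on $[-\tau,0)$, where $x\in[0.1,\frac12]$. Whatever the earlier history, with probability at least $e^{-K}-o(1)$,*

$$S_0=0\quad\text{and}\quad(1-x)^{F_0}\ge K/(2\tau).$$

*Proof.* We have $S_t=0$ on $[-2\tau,0]$. The pulls of arm 2 in $[-2\tau,0)$ are of three kinds.

- Pulls with $N_t<\ln^3\tau$ number at most $2\ln^3\tau+2$.
- Pulls with $\ln^3\tau\le N_t\le\tau-\tau^{0.6}$ do not occur on the clean event, since $\theta_{2,t}=o(1)$ and $\theta_{1,t}\ge0.1-o(1)$.
- If $N_t>\tau-\tau^{0.6}$, a pull has probability at most $(N_{1,t,\tau}+1)/(\tau+2)=O(\tau^{-0.4})$. This is its probability when arm 1 has no successes.

Hence, with probability $1-o(1)$, there are at most $\tau/2$ pulls in total. In that case every pull in $[-\tau,0)$ is of the first kind, and in its round $\theta_{1,t}\ge x-2\tau^{-1/3}$.

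With probability $e^{-K}-o(1)$, all $\omega_t$ in $[-\tau,0)$ are at least $K/\tau$. If $F_0\ge1$, the last pull in this interval has $N_t\ge F_0-1$. Therefore $K/\tau\le(1-x+2\tau^{-1/3})^{F_0}$. This gives $F_0=O(\ln\tau)$, and then the claim. ∎

In the next three lemmas, the block is tuned to $\tau$, $\rho$ is sufficiently large, and $o(\cdot)$ refers to $\rho\to\infty$, uniformly in everything else. Put $\eta=\rho^{-3}$. Since $\ell\ge\rho^{98}$ and $\rho\ell/2\le\tau\le\rho^2\ell$,

$$\ell^{-0.1}=o(\eta),\qquad\eta\tau\le\eta\Gamma=o(\ell),\qquad\sqrt\tau\ln\tau/\ell^{0.8}=o(\eta).\tag{3}$$

The central lemma is deterministic. Number consecutive sites on one side of the switch as $0,1,2,\dots$. Assume that, for some $D\ge100$, the zone of site $i$ leaves the window in a slot strictly between sites $i+D-1$ and $i+D$. Assume also that $\nu:=D\ell/\tau\le10^{-3}$.

Call one arm the *challenger*. Let $\delta'\in\{-\delta,\delta\}$ and $\delta''=\delta'+(46+w)\ell/\tau$. A pull of the challenger has *value* $1+\delta''$ in a peak and $-1+\delta''$ elsewhere. Let $C_t$ and $B_t$ be the number and total value of its pulls in $W_t$ made since the start of peak $0$. Define

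$$\psi_t=\frac{B_t}{C_t}-\frac{\delta'C_t}{\tau},\qquad y_t=\psi_t+\frac{G_t}{\tau}.$$

**Lemma A.4 (Gate).** *Suppose that the challenger is played at least $\ell^{0.8}$ times in peak $0$. Suppose that the following rule holds on an interval of at most $\Gamma$ rounds starting right after that peak.*

> *(R) If $\ell^{0.8}\le C_t\le\tau/2$ and all pulls counted by $C_t$ lie in zones of sites, then the challenger is played when $y_t>\eta$ and is not played when $y_t<-\eta$.*

*Then, on this interval, the challenger is played only in zones of sites. In each site $i\ge1$, it is played at most $0.008\ell$ times before the peak, and $y_t>\eta$ throughout the peak except possibly in its first $4\eta\tau$ rounds.*

*Proof.* In site $i$, let $n_i$ be the number of the challenger's pulls, $c_i$ the number in the peak, and $r_i$ the number before the peak, with $r_0=0$. Their total value is

$$b_i=2c_i-(1-\delta'')n_i.\tag{4}$$

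All these quantities are zero for $i<0$. Along with the conclusions, we prove by induction:

- (a) $r_i\le8\nu\ell$, and $c_i\ge2\ell-5\eta\tau$ if $i\ge1$;
- (b) $|\psi|\le5\eta$ at the end of zone $i$;
- (c) $|b_i|\le\nu\ell/10$.

By (4), every completed site has $n_i\le4.01\ell$, and $n_i\ge3.99\ell$ if $i\ge1$. A window meets at most $D$ of the zones, and the current zone has $10\ell$ rounds. Hence $\ell^{0.8}\le C_t\le4.1\nu\tau$ up to the end of the next zone, unless a pull occurs outside the zones. In particular, (R) applies, and $y$ changes by at most $\eta$ per round.

During a site, no counted pull leaves the window. A new pull of value $v$ therefore changes $\psi$ by $(v-B/C)/(C+1)-\delta'/\tau$. This has two consequences.

- A pull outside the peak requires $y\ge-\eta$, hence $B/C\ge-0.001$. It lowers $\psi$ by at least $1/(4.2\nu\tau)$.
- A pull in the peak raises $\psi$ by at least $2/\tau$, unless $B/C>\frac12$, in which case $y>0.4$.

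For $i=0$, we have $y>\eta$ right after the peak, and we start at Step 4. Write $j=i-D$.

*Step 1: between zones $i-1$ and $i$.* In the rest of site $i-1$, we have $|\psi|\le5\eta$ and $G\le-0.8\ell$, so there is no pull. From then until zone $i$, we have $G\le-6\ell$, and only the pulls of site $j$ leave. If $j<0$, then $\psi$ is unchanged.

Otherwise, at least $3.99(D-1)\ell\ge3.9\nu\tau$ pulls remain. Let $B,C$ be the values at the end of zone $i-1$. After $n'$ pulls of total value $b'$ have left, $\psi$ has changed by

$$\frac{n'B/C-b'}{C-n'}+\frac{\delta'n'}{\tau}.$$

By (b), $|B/C|\le\delta C/\tau+5\eta$. Therefore

$$\Big|\psi+\frac{b'}{C-n'}\Big|\le0.009\,\frac\ell\tau .$$

The departing values are first negative, then positive, then negative. Thus $b'\ge\min(-1.01r_j,b_j)\ge-8.1\nu\ell$. It follows that $\psi\le2.1\ell/\tau$ and $y<-\eta$, so there is no pull. At the start of zone $i$ we have $b'=b_j$, and (c) gives $|\psi|\le0.04\ell/\tau$.

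*Step 2: phases $[-3,0)$.* Here $G\le1.7\ell$. At the last pull in this range, if there is one,

$$-\eta\le y\le\frac{1.74\ell}{\tau}-\frac{r_i-1}{4.2\nu\tau}.$$

Hence $r_i\le8\nu\ell$. If $r_i=0$, then $y\ge1.36\ell/\tau$ at phase $0$. Otherwise, $y\ge-2\eta$ after the last pull, and $y$ increases afterwards. In both cases, $y\ge-2\eta$ at phase $0$.

*Step 3: the peak.* On phases $[0,w)$, $y$ increases by at least $1/\tau$ per round while it is at most $0.4$. It therefore exceeds $\eta$ within $4\eta\tau<w\ell$ rounds. From then on the challenger is played. Since $G$ falls by at most $2$ per round, $y$ stays above $\eta$ up to and including the round after the peak. As $\ell^{0.9}\le\eta\tau$, this proves (a).

*Step 4: the rest of the zone.* Now $\psi$ and $G$ are nonincreasing. Suppose that $y>\eta$ at phase $6+w$. Then the challenger was played throughout $[2,6+w)$, so its pulls in this site have total value at most $-1.9\ell$. The quantity $B-\delta'C^2/\tau=C\psi$ was at most $0.001\ell$ at the start of the zone, and its quadratic term changes by at most $0.001\ell$. Thus $\psi<0$ at phase $6+w$, where $G=0$. This is a contradiction.

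From phase $6+w$, $G$ falls by $1$ per round, so the pulls stop within $2\eta\tau+1$ rounds. In the round after the last pull, $-2\eta\le y\le\eta$ and $|G|\le3\eta\tau$. This proves (b).

*Step 5: errors do not accumulate.* By (b), $B=\delta'C^2/\tau+O(\eta\nu\tau)$ at the end of each zone. Between the ends of zones $i-1$ and $i$, $B$ changes by $b_i-b_j$ and $C$ changes by $n_i-n_j$. Thus

$$|b_i-b_j|\le8.2\,\delta\nu\,|n_i-n_j|+O(\eta\nu\tau).$$

Substituting (4) and rearranging gives

$$|b_i-b_j|\le17\,\delta\nu\,|c_i-c_j|+O(\eta\nu\tau),$$

with an absolute implied constant. Sum along $i,i-D,i-2D,\dots$ down to a negative index. There are $O(\Gamma/\tau)$ terms. By (a), the differences of the $c$'s are $O(\eta\tau)$, except for the last two, which are at most $2\ell$ each. By (3),

$$|b_i|\le68\,\delta\nu\ell+O(\nu\eta\Gamma)\le\nu\ell/10 .$$

This proves (c). ∎

We next show that the gate mechanism starts. Let round $0$ be the first round of slot $-2J$. Let $\sigma$ be the first round in $[0,2\tau/3]$ that lies in a peak and satisfies $S_\sigma\ge F_\sigma$, if there is one.

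**Lemma A.5 (Entry).** *For a suitable absolute $\kappa$, there is an absolute $c>0$ with the following property. For all jitters and every history before the block, with probability at least $c$ the round $\sigma$ exists and $N_t\le\ln^2\tau$ on $[0,\sigma]$.*

*Proof.* Put $L=2000\ell$, $\alpha=1/24000$, $A=5^{1/\alpha}$, and $\kappa=1/(10A)$. Call the phases $[w,1+w)$ of an even slot its *top*. Any $L$ consecutive rounds contain $\ell$ top rounds. From round $0$ on, arm 2 has mean $q=0.55-0.15\delta>\frac12$ on the tops. By the table, $M_t$ attains its minimum $x=0.4-o(1)$ there.

Apply Lemma A.3, with a constant $K$ chosen below. With constant probability, $S_0=0$ and $F_0\le n^*$. Here $n^*$ is the largest integer with $(1-x)^{n^*}\ge K/(2\tau)$, so $\ln\tau\le n^*\le3\ln\tau$. Before round $\tau$, only failures of arm 2 leave the window.

From such a state, we first study the *ideal process*, in which $\theta_{1,t}$ is replaced by $M_t$. Write $\pi_t=\pi_x(S_t,F_t)$. The ideal pull probability of arm 2 is at most $\pi_t$, with equality on the tops.

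*Step 1: reaching $\pi_t\ge1/L$.* Stop when $\pi_t\ge1/L$ or $t=\lfloor\tau/2\rfloor$. Call the wait for the next pull *favorable* if it ends with a success or with the stop. Waits after the stop count as favorable.

Each wait is favorable with conditional probability at least $2\alpha$. To see this, note that $\pi_t$ is nondecreasing during the wait. Extend the wait beyond the stop, with pull probability $1/L$ on tops and $0$ elsewhere. Let $g(t)$ be the probability that the pull occurs at $t$. If $t'$ is a top round in $[t,t+L)$, then

$$g(t')\ge(1-1/L)^Lg(t)\ge g(t)/3 .$$

Summing over such pairs shows that the pull falls on a top with probability at least $\ell/(3L)$. The claim follows from $q\ell/(3L)\ge2\alpha$.

By the Azuma–Hoeffding inequality, there is an absolute $j_0$ such that, with probability at least $\frac34$, the first $j$ waits include at least $\alpha j-j_0$ favorable ones for every $j$. Suppose that this has held so far, and that $j\le3\kappa\ln\tau$ pulls have been made. Then $xn^*\ge Aj$, $F_t\le n^*+j$, and $\alpha j-j_0\le S_t\le j$. Lemma A.1(i) gives

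$$\pi_t\ge(1-x)^{n^*+j+1}A^{\alpha j-j_0}\ge\frac{K\,3^j}{4\tau A^{j_0}}=\frac{10^5\cdot3^j}{\tau}=:p_j,$$

where we choose $K=4\cdot10^5A^{j_0}$. We have $p_j\ge1/L$ for $j=\lceil2\ln\rho\rceil\le3\kappa\ln\tau$, so no more pulls are needed.

When $p_j<1/L$, the next wait has expected length at most $2L/(\ell p_j)=4000/p_j$. These bounds sum to at most $0.06\tau$. By Markov's inequality, with probability at least $\frac12$ we reach $\pi_t\ge1/L$ before round $\tau/2$, with $N_t=O(\ln\tau)$ throughout.

*Step 2: reaching the start of a top.* We cross at most three stretches: the rest of a peak, the interval between two peaks, and the beginning of the next peak. With constant probability, each either contains $\sigma$ or preserves $\pi_t\ge1/(2L)$, and $N_t$ remains $O(\ln\tau)$.

In a peak, take a good tape as in Lemma A.2. Either $S\ge F$ is reached within $O(\ln\tau)$ pulls, or fewer pulls occur. Lemma A.1(ii) preserves the bound on $\pi_t$.

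Between peaks, all $\omega_t$ are at least $1/L$ with probability at least $\frac13$. A pull then requires $\pi_t>1/L$, and it leaves $\pi_{t+1}\ge1/(2L)$. The means of arm 2 here are at most $0.25$. So, with probability $1-o(1)$, its first $j$ rewards sum to at most $0.3j+\ln\tau$ for every $j$. Then $S_t\le0.3N_t+O(\ln\tau)$. By Hoeffding's inequality, this and $\pi_t\ge1/(2L)$ force $N_t=O(\ln\tau)$.

Lemma A.2(a), applied to the top, now proves the claim for the ideal process. Step 2 and the top take at most $2L=o(\tau)$ rounds.

*Step 3: returning to the algorithm.* Couple the two processes with the same $\omega_t$ and rewards. On the clean event, $|\theta_{1,t}-M_t|\le\tau^{-1/3}$ while $N_t\le\ln^2\tau$. By Lemma A.1(i), a first disagreement requires $\omega_t$ to lie within relative distance $O(\tau^{-1/3}\ln^2\tau)$ of the ideal pull probability. Stop at round $\tau$, or when the ideal count exceeds $\ln^2\tau$. Until then, the ideal pull probabilities have expected sum at most $\ln^2\tau+1$. So a disagreement has probability $o(1)$. ∎

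Call the block *late* if $\sigma$ exists and fewer than $2\lceil\ell^{0.8}\rceil$ rounds of its peak remain from $\sigma$ on.

**Lemma A.6 (One block).** *There is an absolute $c_0>0$ such that the following holds for every history before the block and every content of its free slots.*

*(a) For all jitters, with probability at least $c_0$, either the block is late, or arm 2 is played at least $H/2000$ times before slot $0$ and in every round of every free slot.*

*(b) If the jitters are independent and uniform, the block is late with probability at most $\tau^{-1/20}$.*

*Proof.* For (b), fix a peak and run the process with its jitter set to zero. The first round of this peak with $S\ge F$ does not depend on the true jitter. The true process agrees with this run until the true peak ends. So this peak makes the block late with probability at most $3\ell^{-0.1}$. At most $\rho^2$ peaks are relevant, and $3\rho^2\ell^{-0.1}\le\tau^{-1/20}$.

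For (a), we first verify (R) on the clean event. Before the switch, the challenger is arm 2 and $(m,\lambda,\delta')=(0.4,0.15,-\delta)$. After the switch, it is arm 1 and $(m,\lambda,\delta')=(0.9,0.04,\delta)$. Assume the premises of (R), and that the window contains at most $\ln^2\tau$ uncounted pulls of the challenger. Then

$$u_{\mathrm{ch},t}=m+\lambda\Big(\frac{B_t}{C_t}-\frac{(46+w)\ell}{\tau}\Big)+o(\eta),$$

$$\frac1\tau\sum_{s\in W_t}\mu_{I_s,s}=m+\frac\lambda\tau\Big(\sum_{s\in W_t}f_s+\delta'C_t\Big)+o(\eta).$$

Indeed, uncounted pulls contribute $O(\ell^{-0.8}\ln^2\tau)$ and jitters contribute $O(\ell^{-0.1})$. A smaller block that lies entirely in the window contributes no error, because its arm-2 average is exactly $0.9$. At most two lie partly in the window, and they contribute $O(\rho^{-4})$. Subtracting the two displays gives

$$\Big(1-\frac{N_{\mathrm{ch},t,\tau}}\tau\Big)(u_{\mathrm{ch},t}-u_{\mathrm{other},t})=\lambda y_t+o(\eta).\tag{5}$$

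Now (R) follows from (2) and (3).

*Before the switch.* Apply Lemma A.5. If the block is not late, apply Lemma A.2(b) from round $\sigma$, noting that $\theta_{1,t}=0.4+o(1)$ on the clean event. With constant probability, either the block is late or arm 2 is played at least $\ell^{0.8}$ times in that peak.

In the second case, Lemma A.4 applies to the even slots, with $D=(P+1)/2$. The peaks of slots $-J,\dots,-2$ yield at least $H/2000$ pulls. At the switch, $N_t\le0.005\tau$, and (5) gives $u_{2,t}-u_{1,t}\ge0.1\eta$.

*Crossing the switch.* We claim that only arm 2 is played from the switch until phase $0$ of slot $P$. While this holds, its new samples have mean at least $0.82$, and its departing samples have mean at most $0.55$. We must also account for free slots, where new means vary but have partial sums within $2H/\rho^5$ of those of the constant $0.9$. Since $N_t\ge3.9\nu\tau\ge10^{-3}\tau$ at the switch and does not decrease, replacing these means by $0.9$ changes $u_{2,t}$ by only $O(\rho^{-4})=o(\eta)$. We make this replacement for the present argument.

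All samples of arm 1 have means in $[0.1,0.7]$. During the first $\tau/10$ rounds, $u_{1,t}$ rises by at most $0.6/(0.89\tau)$ per round. Meanwhile, $u_{2,t}$ rises by at least $0.1/(0.106\tau)$ per round, which is more, until it exceeds $0.72$. It does so by the end of these rounds, and it then stays above $0.72$. Thus the lead of arm 2 remains at least $0.1\eta-o(\eta)$.

Until phase $0$ of slot $P$, the window contains phases $[-w,0)$ of slot $0$. By Lemma A.4, these include at least $0.09\ell$ pulls of arm 1. Both counts therefore exceed $\ell^{0.8}$, and (2) proves the claim.

*The return of arm 1.* In the peak of slot $P$, arm 1 has mean above $0.94$, while $\theta_{2,t}\le0.91$ on the clean event. With constant probability, the tape of arm 1 is $0.93$-good. From phase $1.2$ on, all its samples from before the switch have left. By Lemma A.1(iii), $\theta_{1,t}>0.91$ whenever its uniform variable is below $10^{-3}$. With probability $1-o(1)$, this happens at least $\ell^{0.8}$ times in the remaining $0.8\ell$ rounds of the peak.

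*After the switch.* Take slot $P$ as site $0$. Put $Q=2R^2$, $r=P\bmod Q$, and $r'=P\bmod 2R$. For $i\ge1$, site $i$ is slot $P-r+r'+iQ$. Let $D=\lceil P/Q\rceil$, which tends to infinity with $\rho$.

The zone of a site $i\ge1$ leaves the window $r$ slots after site $i+D-1$. The zone of site $0$ leaves $2r-r'$ slots after site $D-1$. Tuning places both $r$ and $2r-r'$ strictly between $0$ and $Q$. So Lemma A.4 applies up to the end of slot $RJ$, and arm 1 is never played in a free slot. ∎

**Lemma A.7 (Long windows).** *For large $V$, let an instance begin with $V$ rounds of means $(1,0)$, then $5V$ rounds of means $(0.2,0)$, then $V$ rounds of means $(1,\frac34)$. For every $\tau\ge7V$, arm 2 is played at least $cV$ times in expectation, where $c>0$ is absolute.*

*Proof.* Nothing leaves the window, so we may take $\tau=7V$. The probability that arm 2 is played in round $1$, and not again in the first $V$ rounds, is at least

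$$\frac12\prod_{k\ge0}\Big(1-\frac2{(k+2)(k+3)}\Big)=\frac16 .$$

Let $d=\lfloor V/\ln V\rfloor$, $x=\frac13+1/\ln V$, and $\varepsilon=e^{-12}/100$. Let $n$ be the least integer with $(1-x)^{n+1}\le\varepsilon/d$. Then $\ln V\le n+1\le3\ln V$. For $V\le s<6V$,

$$M_{s+1}=0.2+\frac{0.8V}{s}\ge\frac13+\frac{6V-s}{45V}.$$

On the clean event, a pull of arm 2 in round $s+1$ with $N_{s+1}=n$ therefore requires

$$\omega_{s+1}\le\frac{e^{12}\varepsilon}{d}\exp\Big(-\frac{(6V-s)\ln V}{45V}\Big).$$

These thresholds sum to at most $\frac12$. So, with probability at least $\frac1{12}-o(1)$, the last stretch begins with $N_t\le n$ and $\pi_x(S_t,F_t)\ge\varepsilon/(2d)$.

On the clean event, $\theta_{1,t}\le x$ in the first $d$ rounds of that stretch, and $\theta_{1,t}\le\frac37+o(1)$ throughout it. Apply Lemma A.2(a) for $d$ rounds, and then Lemma A.2(b) for $V-d$ rounds. ∎

## Appendix B. Proofs

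### Proof of Theorem V.1

Let $T_0$ be a large absolute constant. If $\min(\tau,T)\le T_0^2$, all posterior parameters are bounded. Arm 2 then has a constant probability of being played in every round, on any instance. So assume $\tau,T>T_0^2$.

*Levels.* Define

$$H_0=T/T_0,\qquad\rho_j=\min(H_j,T/H_j)^\kappa,\qquad H_{j+1}=H_j/\rho_j .$$

Keep the levels with $H_j\ge T_0$. They satisfy $\rho_j\ge T_0^\kappa$ and $H_j\ge\rho_j^{1/\kappa}$. Their ranges $[H_j/\rho_j,H_j]$ cover $[T_0,H_0]$. Let $R_j$ and $\Gamma_j$ be the corresponding block parameters.

The ratio $\ln\rho_{j+1}/\ln\rho_j$ always lies in $[1-\kappa,1+\kappa]$. It equals $1+\kappa$ when $H_{j+1}\ge\sqrt T$, and $1-\kappa$ when $H_j\le\sqrt T$. Consequently,

$$\Gamma_{j+6}\le H_j/\rho_j^5,\qquad\sum_j\frac1{R_j}=O\Big(\frac1{\kappa^2\ln T_0}\Big).\tag{6}$$

*The instance.* Begin with the opening of Lemma A.7 for $V=\lfloor H_0/7\rfloor$. This handles every $\tau\ge H_0$. Then reserve six intervals of $\lfloor T/8\rfloor$ rounds. Pack the $i$-th with as many blocks of level $i$ as fit, for $i=0,\dots,5$. Recursively, pack every free slot of a level-$j$ block with blocks of level $j+6$. Levels that were not kept are omitted, and unused rounds have means $(1,0.9)$.

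The blocks of level $j+6$ cover a fraction $1-O(1/R_j)$ of each level-$j$ block. By (6), the product of these fractions is at least $\frac12$ for large $T_0$. Hence the number $n_j$ of level-$j$ blocks satisfies

$$n_j\Gamma_j\ge T/20\qquad\text{at every level.}\tag{7}$$

Since $T/H_j\ge\rho_j^{100}$, this also gives $n_j\ge g_j:=\lceil\rho_j^3\rceil$.

*Units.* Put $\Lambda=H_j/\rho_j^2$. Assign the units

$$\ell=\lceil(1+i/g_j)\Lambda\rceil,\qquad0\le i<g_j,$$

cyclically to the level-$j$ blocks. Fix $\tau\in[H_j/\rho_j,H_j]$. As $\ell$ ranges over $[\Lambda,2\Lambda]$, the integer $P$ takes $(1+o(1))\tau/(2000\Lambda)$ consecutive values. This number is much larger than $R_j^2$, so a fraction $\frac14-o(1)$ of them satisfies the conditions on $P$ in Definition VII.3.

For each such $P$, the condition $w\in[0.1,0.2]$ defines an interval of units of length at least $0.1\Lambda^2/\tau\ge0.1\Lambda/\rho_j^2$. This is much larger than the spacing of the list. Thus a fraction at least $(1-o(1))/80000$ of the list is tuned to $\tau$. So at least $c_1n_j$ blocks are tuned, for an absolute $c_1>0$.

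*Jitters.* Draw all jitters independently and uniformly. For each $\tau\in(T_0^2,H_0]$, fix a level $j$ whose range contains it. Let $Z_\tau$ count the tuned level-$j$ blocks that are late, and put $\varepsilon=c_0c_1/4$. Applying Lemma A.6(b) to these blocks in chronological order gives, for large $T_0$,

$$\mathbb P(Z_\tau\ge\varepsilon n_j)\le2^{n_j}\tau^{-\varepsilon n_j/20}\le\tau^{-3}.$$

The sum over $\tau$ is at most $\varepsilon$. Hence one deterministic choice of jitters satisfies $\mathbb P(Z_\tau\ge\varepsilon n_j)\le\varepsilon$ for all these $\tau$. Fix it. Then $\mathbb E[Z_\tau]\le2\varepsilon n_j$.

*Conclusion.* By Lemma A.6(a), the expected number of level-$j$ blocks in which arm 2 is played throughout the free slots is at least

$$c_0c_1n_j-2\varepsilon n_j=c_0c_1n_j/2 .$$

Each contributes at least $\Gamma_j/2$ pulls. By (7), $\mathbb E[N_{2,T}]\ge c_0c_1T/80$. ∎

### Proof of Theorem VI.1

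Bounded $\tau$ is handled as above. For large $\tau$, repeat a piece of $4\tau$ rounds indexed by $[-3\tau,\tau)$, and truncate at $T$. Put $V=\lceil(1-\varepsilon)\tau\rceil$ and $d=\lfloor\varepsilon\tau/3\rfloor$. Arm 1 has mean $\frac12-\varepsilon$ on $[-V,0)$ and mean $1$ elsewhere. Arm 2 has mean $\frac12+\varepsilon$ on $[0,2d)$ and mean $0$ elsewhere.

We have $M_t\ge M_0$ on $[-\tau,0)$, and $M_t=M_0\le\frac12-\frac\varepsilon4$ on $[0,2d)$. Let $x=M_0+\tau^{-1/3}$. By Lemma A.3 with $K=1$, with constant probability $N_0=O(\ln\tau)$ and $\pi_x(S_0,F_0)\ge1/(4\tau)$.

Pulls of arm 2 after round $0$ only deprive arm 1 of samples of mean $1$. Hence $\theta_{1,t}\le x$ on $[0,2d)$ on the clean event. The two parts of Lemma A.2 give at least $d/2$ pulls of arm 2, with probability bounded below in terms of $\varepsilon$. Summing over the pieces proves the theorem. ∎

### Proof of Theorem VI.2

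Take $H=\tau$, $\rho=\tau^\kappa$, and a unit tuned to $\tau$. Such a unit exists by the count in the proof of Theorem V.1. Repeat slots $-5J,\dots,-1$ of the block, which occupy at most $6\tau$ rounds, and truncate at $T$.

Over any interval of at least $\tau^{1-\kappa}$ rounds, the average of $\mu_{1,t}$ is $0.4+O(\tau^{-\kappa})$. The average of $\mu_{2,t}$ is at most $0.003+O(\tau^{-\kappa})$.

With independent uniform jitters, Lemma A.6 shows that each complete copy yields at least $\tau/2000$ pulls of arm 2 with probability at least $c_0-\tau^{-1/20}$. Some deterministic choice of jitters attains at least the resulting expectation, which is $\Omega(T)$. ∎
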